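# MACHINE-PRECISION NEURAL NETWORKS WITH ONE BIT PER NEURON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Explicit high-precision MLPs keep their output weights at the precision of the answer they compute. We ask whether this is necessary, and how many bits such a network has to store. For analytic targets on the unit ball of $\mathbb R^d$, we construct a one-hidden-layer tanh or Swish network that reaches every target to uniform error $\varepsilon$ by changing only the signs of its output weights. Its width is $1+o(1)$ times the metric entropy of the target class in bits, so no encoding of any kind is asymptotically shorter. All weights have polylogarithmic size. The hidden parameters have $O(\log\log(1/\varepsilon))$ bits each, which is the optimal order. We also show that tanh networks with a single bandwidth and moderate weights, such as those built on a quasi-interpolation grid, miss the entropy by an unbounded factor.

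## 1 INTRODUCTION

Scientific computing asks for many correct digits, while machine learning increasingly stores weights with very few. Deng et al. (2026) address the first demand with quasi-interpolation, building tanh multilayer perceptrons (MLPs) that approach `fp64` accuracy with weights of moderate size. They measure bit complexity by the *working precision* needed to form and evaluate the network. They distinguish this from the cost of *storing* the network, which they leave unexamined.

We study that cost in the same setting: analytic targets, one hidden layer, and a hidden geometry fixed before the target is seen. Two questions arise.

1. **Precision.** Does a machine-precision network need machine-precision weights? Rounding the output weights independently to $b$ bits generally leaves about $b$ correct bits, but coordinated rounding could do much better.

2. **Storage.** If fewer bits per neuron suffice, how many more neurons are needed? Metric entropy bounds the product of the two from below. It is not clear that a decoder as rigid as a signed sum of sigmoids can meet this bound.

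Write $L=\log(1/\varepsilon)$. Our contributions are:

- **We attain the metric entropy with one bit per neuron.** For targets with polynomial approximation rate $\rho^{-n}$ in $d$ variables, and any fixed number $Q\ge2$ of output levels, the smallest width of a fixed hidden layer is
$$W=(1+o(1))\,\frac{L^{d+1}}{(d+1)!\,(\log\rho)^d\,\log Q}.$$
Bits and neurons are therefore interchangeable without loss, down to $Q=2$. No parameter of the construction needs more than $O(\log L)$ bits.

- **We show that one bandwidth is not enough.** In one dimension the optimal width has order $L^2$. Tanh networks with a common slope and moderate weights need $\Omega(L^2\log L/(\log\log L)^2)$ neurons. On a uniform grid, the dimensionless bandwidth $\lambda$ of Deng et al. must be $O(L^{-2}\log^2L)$.

## 2 RELATED WORK

**High-precision MLP constructions** Mhaskar (1996) and De Ryck et al. (2021) obtain exponential rates for analytic targets from finite differences of neurons. Deng et al. (2026) instead treat a derivative of the activation as a kernel, and we adopt that viewpoint. Li et al. (2026) obtain sharp Sobolev rates with target-independent hidden parameters. All of these constructions use real output weights.

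**Quantized networks and metric entropy** The entropy of analytic classes is classical (Kolmogorov & Tikhomirov, 1959), and Mao & Xu (2026) use entropy as a benchmark for finite-precision networks. The closest one-bit result is that of Güntürk & Li (2021). Their deep quadratic networks approximate $C^s$ functions away from the boundary with $O(\varepsilon^{-2d/s})$ parameters, against an entropy of order $\varepsilon^{-d/s}$. Ou et al. (2024) match the entropy of Lipschitz functions up to a constant factor with deep ReLU networks. Cheng et al. (2026) study the optimal order for Hölder classes with fixed-size networks. To our knowledge, no earlier network construction attains the leading constant.

**Noise shaping** Sigma-delta modulation gives one-bit representations of bandlimited signals with exponential accuracy (Güntürk, 2003). Nearly optimal rates are known for random frames when the decoder is designed together with the quantizer (Chou & Güntürk, 2016). Our rounding step is a randomized nearest-plane algorithm (Babai, 1986), of the kind used in GPTQ and QuIP (Frantar et al., 2022; Chee et al., 2023). Ordentlich & Polyanskiy (2026) relate the high-rate distortion of such schemes to a determinant. These methods quantize given features. We choose the features so that each one supplies the same amount of new information.

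**Other ingredients** The selection rule adapts the approximate linear dependence test of Engel et al. (2004). We count its steps by the log-determinant argument familiar from linear bandits (Abbasi-Yadkori et al., 2011). Covering a group by subset sums follows Erdős & Rényi (1965), and Möbius inversion of dilations is classical (see Wintner, 1944). Huybrechs & Trefethen (2024) discuss the link between sigmoids and rational functions. The passage to several variables uses the ridge decomposition of Petrushev (1998).

## 3 CONSTRUCTING HIGH-PRECISION MLPS WITH ONE-BIT READOUTS

The construction has three parts. We select a sequence of kernels (Section 3.1), realize integer multiples of each kernel by a small cluster of neurons (Section 3.2), and choose the integers by rounding with error feedback (Section 3.3). Full proofs are in Appendix A.

**Notation.** Fix $d\ge1$, $\rho>1$ and an integer $Q\ge2$. Let $\Omega$ be the closed unit ball of $\mathbb R^d$, with normalized Lebesgue measure. Let $\Pi_n$ be the real polynomials of degree at most $n$, with $\Pi_{-1}=\{0\}$. The target class is
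$$\mathcal A_\rho:=\{f\in C(\Omega):\ \operatorname{dist}_\infty(f,\Pi_{n-1})\le\rho^{-n}\ \text{for all }n\ge0\}.$$
Every function analytic near $\Omega$ is a multiple of a member of some $\mathcal A_\rho$. For $d=1$, the class contains a fixed multiple of every real function that is holomorphic and bounded by one in the open Bernstein ellipse $\mathcal E_\rho$. The leading term of its entropy, in natural units, is
$$H:=\frac{L^{d+1}}{(d+1)!\,(\log\rho)^d}.$$

Our networks have the form
$$g_q(x)=\delta\sum_{m=1}^Wq_m\,\psi(\omega_m\cdot x+\beta_m),\qquad q_m\in\mathcal Q:=\{1-Q,\,3-Q,\dots,Q-1\}.\tag{1}$$
Only the readouts $q_m$ depend on the target, and for $Q=2$ they are signs. We write $K=\psi'$ and $K_\theta(x)=K(\omega\cdot x+\beta)$ for $\theta=(\omega,\beta)$. Positive constants $c,C$ may depend on $d,\rho,Q,\psi$ and may change from line to line. Throughout, $\varepsilon$ is sufficiently small.

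### 3.1 Selecting the kernels

Fix a tolerance $\eta$ slightly below $\varepsilon$. Given kernels $v_1,\dots,v_j$, define the norm
$$\|v\|_{(j)}^2:=\min_{c\in\mathbb R^j}\Big\{|c|^2+\eta^{-2}\Big\|v-\sum_{i\le j}c_iv_i\Big\|_2^2\Big\}.\tag{2}$$
It measures how large the coefficients must be to reproduce $v$ accurately from the kernels already chosen.

We repeatedly add a kernel $v_j$ with $L\le\|v_j\|_{(j-1)}\le2L$. Saturated neurons have negligible kernels and the parameter set is connected, so such a kernel exists as long as some kernel has larger norm. The upper bound lets earlier kernels absorb a rounding error on $v_j$. The lower bound multiplies a Gram determinant by at least $L^2$ at each step. Analyticity caps that determinant at about $e^{2H}$, so the process stops after $J\le(1+o(1))H/\log L$ steps.

### 3.2 Clusters of neurons implement integer coefficients

Take neurons with a common slope and biases $\beta+\tau s_i$, where $\tau$ is small and the $s_i$ are integers. If $\sum_iq_i=0$, then
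$$\frac1\tau\sum_iq_i\,\psi(\omega\cdot x+\beta+\tau s_i)=\Big(\sum_iq_is_i\Big)K_\theta(x)+R(x),\tag{3}$$
with a Taylor remainder $R$. We choose the offsets so that $(1+o(1))\log_QT$ neurons produce every second integer in $[-T,T]$.

The remainder need not be smaller than $\varepsilon$. Forcing that would require biases with $\Theta(L)$ bits. We show instead that $R$ is small in the norm (2) already for $\tau=L^{-C}$, so earlier kernels can cancel it.

### 3.3 Error analysis

We expand the target in $v_1,\dots,v_J$ and round the coefficients from last to first. Each rounding error and each Taylor remainder is passed to the kernels not yet rounded. Unbiased random rounding keeps the average coefficient range at $L^{1+o(1)}$. A cluster therefore has about $\log_QL$ neurons, and the factor $\log L$ cancels against the one in $J$.

**Theorem 1** (Entropy-optimal readouts). *Let $\psi$ be tanh or Swish. There are a hidden layer and a scale $\delta$, both independent of the target, with the following properties.*

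1. *For every $f\in\mathcal A_\rho$ there is $q\in\mathcal Q^W$ with $\|f-g_q\|_{L^\infty(\Omega)}\le\varepsilon$.*
2. *The width satisfies*
$$W\log Q\le\Big(1+C\,\frac{\log\log L}{\log L}\Big)H.$$
3. *The hidden parameters have magnitude at most $CL$ and are integer multiples of a power of two $\tau\ge L^{-C}$. The scale $\delta$ is a power of two in $[1,L^C]$.*

Given $L^{O(1)}$ inner products of $f$ and tables independent of $f$, the encoder uses $L^{O(1)}$ arithmetic operations and succeeds with probability $1-o(1)$.

The hidden layer is shared by all targets, so it is not counted as stored information. Listing it would take only $O(H)$ bits, because it consists of $O(H/\log L)$ base points and $O(\log L)$ offset patterns.

**Working precision.** The width and all weights are at most $L^C$, and $\psi$ is Lipschitz. A forward pass with unit roundoff $u$ therefore adds an error of at most $L^Cu$. Evaluation needs only $\log_2(1/\varepsilon)+O(\log L)$ mantissa bits.

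**Comparison to prior constructions.** Table 1 summarizes the storage costs. Its first row follows from Proposition 2(b) and applies in particular to quasi-interpolants.

| Method | Targets | Hidden layers | Stored bits / entropy |
|---|---|---|---|
| Any fixed hidden layer with $\log_2(1/\varepsilon)$-bit readouts | analytic | one | at least $d+1-o(1)$ |
| Güntürk & Li (2021), one-bit weights | $C^s$ | many | bound grows as a power of $1/\varepsilon$ |
| Ou et al. (2024) | Lipschitz | many | $O(1)$ |
| Theorem 1, one-bit readouts | analytic | one | $1+o(1)$ |

Table 1: Storage relative to the metric entropy of the target class.

## 4 LIMITS OF LOW-PRECISION MLPS

The results of this section are proved in Appendix B.

### 4.1 Width and hidden precision cannot be reduced

The following estimates are classical in substance. We include proofs for our normalization.

**Proposition 2** (Entropy and dimension). *Suppose every $f\in\mathcal A_\rho$ is within uniform distance $\varepsilon$ of a set $\mathcal G$.*

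*(a) If $\mathcal G$ is finite, then $\log|\mathcal G|\ge H-O(L^d\log L)$.*

*(b) If $\mathcal G$ is a linear space, then $\dim\mathcal G\ge(d+1-o(1))H/L$.*

The networks (1) form a set of size at most $Q^W$. By (a), the leading constant in Theorem 1 is exact.

If all hidden parameters come from a fixed set of $2^p$ numbers, the resulting networks span a space of dimension at most $2^{p(d+1)}$. By (b), $p\ge\frac d{d+1}\log_2L-O(1)$. This holds even with unlimited width, real readouts and a target-dependent hidden layer.

### 4.2 A single bandwidth misses the entropy

The quasi-interpolant of Deng et al. uses one slope $\gamma$ and centers of spacing $h$, with $\lambda=\gamma h$. The next result explains why our construction has to leave that geometry.

**Theorem 3** (Cost of a common slope). *Let $d=1$ and fix $B\ge3$. Let $\gamma,\delta>0$ and $x_1,\dots,x_W\in\mathbb R$ satisfy $\gamma,\delta,W\le L^B$. Suppose every $f\in\mathcal A_\rho$ is within uniform distance $\varepsilon$ of a network*
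$$w_0+\delta\sum_mq_m\tanh(\gamma(x-x_m)),\qquad w_0\in\mathbb R,\quad q\in\mathcal Q^W.$$
*Then, with constants depending also on $B$,*
$$W\ge c\,\frac{L^2\log L}{(\log\log L)^2}.$$
*If the centers are distinct points of a grid of spacing $h$, then $\lambda=\gamma h\le CL^{-2}\log^2L$.*

Deng et al. observe small $\lambda$ and redundant features in trained networks that fail to reach high precision. On a grid with low-bit readouts, small $\lambda$ is a requirement for reaching it.

## 5 DISCUSSION

An MLP can be exponentially more precise than its weights. One bit per readout and $O(\log\log(1/\varepsilon))$ bits per hidden parameter suffice for error $\varepsilon$. The readouts then form an asymptotically shortest code for analytic functions, and the forward pass is the decoder.

These results are asymptotic. The relative overhead in Theorem 1 decays slowly, we have not optimized the exponents, and we report no experiments at `fp64` accuracy. The kernel verification uses the poles of tanh and Swish and does not cover GELU. We also leave open the exact width when the number of bits per readout is proportional to $L$, and whether gradient-based training can find such representations.

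## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 6, 1986.

J. Chee, Y. Cai, V. Kuleshov, and C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. *NeurIPS*, 2023.

Z. Cheng, L.-L. Wang, and Z. Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628, 2026.

E. Chou and C. S. Güntürk. Distributed noise-shaping quantization: I. Beta duals of finite frames and near-optimal quantization of random measurements. *Constructive Approximation*, 44, 2016.

T. De Ryck, S. Lanthaler, and S. Mishra. On the approximation of functions by tanh neural networks. *Neural Networks*, 143, 2021.

C. Deng, J. Hu, J. Liu, M. Rohatgi, and C. Ré. Constructing machine-precision neural networks with quasi-interpolants, 2026.

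Y. Engel, S. Mannor, and R. Meir. The kernel recursive least-squares algorithm. *IEEE Transactions on Signal Processing*, 52, 2004.

P. Erdős and A. Rényi. Probabilistic methods in group theory. *Journal d'Analyse Mathématique*, 14, 1965.

E. Frantar, S. Ashkboos, T. Hoefler, and D. Alistarh. GPTQ: Accurate post-training quantization for generative pre-trained transformers. arXiv:2210.17323, 2022.

C. S. Güntürk. One-bit sigma-delta quantization with exponential accuracy. *Communications on Pure and Applied Mathematics*, 56, 2003.

C. S. Güntürk and W. Li. Approximation of functions with one-bit neural networks. arXiv:2112.09181, 2021.

D. Huybrechs and L. N. Trefethen. Sigmoid functions, multiscale resolution of singularities, and $hp$-mesh refinement. *SIAM Review*, 66, 2024.

A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14, 1959.

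J. Li, T. Mao, and J. Xu. Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520, 2026.

T. Mao and J. Xu. Do neural networks really beat the curse of dimensionality? A bit-complexity view. arXiv:2608.01357, 2026.

H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8, 1996.

O. Ordentlich and Y. Polyanskiy. High-rate quantized matrix multiplication II. arXiv:2605.13768, 2026.

W. Ou, P. Schenkel, and H. Bölcskei. Three quantization regimes for ReLU networks. arXiv:2405.01952, 2024.

P. P. Petrushev. Approximation by ridge functions and neural networks. *SIAM Journal on Mathematical Analysis*, 30, 1998.

L. N. Trefethen. *Approximation Theory and Approximation Practice, Extended Edition*. SIAM, 2019.

A. Wintner. Diophantine approximations and Hilbert's space. *American Journal of Mathematics*, 66, 1944.

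## A THEORETICAL RESULTS

### A.1 Polynomial setting

The class $\mathcal A_\rho$ is closed, convex and symmetric. Let $V_k=\Pi_k\ominus\Pi_{k-1}$ in $L^2(\Omega)$, and let $\nu_k=\dim V_k=\binom{k+d-1}{d-1}$. Fix an orthonormal basis $(P_{k,i})_{i\le\nu_k}$ of each $V_k$. We use four standard facts.

**Bernstein's theorem** (Trefethen, 2019, Theorem 8.2). If $F$ is holomorphic and $|F|\le M$ in $\mathcal E_\rho$, then its distance on $[-1,1]$ from polynomials of degree at most $n$ is at most $2M\rho^{-n}/(\rho-1)$.

**Markov's inequality.** For $P\in\Pi_n$ we have $|\nabla P|\le n^2\|P\|_\infty$ on $\Omega$. Hence $|P|\ge\|P\|_\infty/2$ on a set of measure at least $c(n+1)^{-2d}$, and
$$\|P\|_\infty\le C(n+1)^d\|P\|_2.\tag{4}$$

**Ridge decomposition** (Petrushev, 1998). Let $\mathcal U_k$ be the Gegenbauer polynomial $C_k^{d/2}$, scaled so that $\mathcal U_{k,\xi}(x):=\mathcal U_k(\xi\cdot x)$ has unit $L^2(\Omega)$ norm for $|\xi|=1$. With $d\xi$ the uniform probability measure on the sphere,
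$$\operatorname{proj}_{V_k}f=\nu_k\int_{S^{d-1}}\langle f,\mathcal U_{k,\xi}\rangle\,\mathcal U_{k,\xi}\,d\xi.\tag{5}$$
For $d=1$ this is the Legendre expansion.

**The entropy sum.** If $\ell=L+O(\log L)$, then both of the sums
$$\sum_{k\ge0}\nu_k(\ell-k\log\rho)_+,\qquad\frac12\sum_{k\ge0}\nu_k\log(1+e^{2\ell}\rho^{-2k})\tag{6}$$
equal $H+O(L^d\log L)$. For the first, compare with $\int_0^{\ell/\log\rho}\frac{t^{d-1}}{(d-1)!}(\ell-t\log\rho)\,dt$. For the second, use $0\le\frac12\log(1+e^{2t})-t_+\le e^{-2|t|}$.

### A.2 Kernel assumptions and their consequences

Let $\mathcal B(\vartheta)\subset\mathbb R^{d+1}$ be the closed cube with center $\vartheta$ and half-side $L^{-2}$. For each small $\varepsilon$, we assume a connected set $\Theta\subset[-CL,CL]^{d+1}$ that contains $\theta_\star=(0,-3L)$, together with three conditions.

**K1 (strip bound and saturation).** $K$ is holomorphic and bounded on $|\Im\zeta|\le1$, and $|K(u)|\le Ce^u$ for $u\le0$.

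**K2 (kernel smoothness).** $K_\theta\in L^C\mathcal A_\rho$ whenever $\theta\in\mathcal B(\vartheta)$ and $\vartheta\in\Theta$.

**K3 (stable synthesis).** Every $f\in\mathcal A_\rho$ is within uniform distance $\varepsilon^2$ of a finite sum $\sum a_iK_{\theta_i}$ with $\theta_i\in\Theta$ and $\sum|a_i|\le L^C$.

Let $\tau$ be the largest power of two not exceeding $L^{-5d-16}$. Set $\eta=\varepsilon L^{-A}$, where the constant $A>0$ is chosen at the end of the proof of Theorem 7. Until then, no constant $C$ depends on $A$. Only the terms marked $O_A$ and the smallness threshold for $\varepsilon$ do. In particular $\eta\ge\varepsilon^2$, so
$$\|v\|_{(j)}\le\eta^{-1}\|v\|_2\le\varepsilon^{-2}\|v\|_\infty.\tag{7}$$

**Lemma 4** (Slow variation). *If $\|K_\theta\|_{(j)}\le2L$ throughout a cube $\mathcal B(\vartheta)$, then*
$$\|K_\theta-K_{\theta'}\|_{(j)}\le L^6|\theta-\theta'|_1,\qquad\theta,\theta'\in\mathcal B(\vartheta).$$

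*Proof.* Parametrize an axis-parallel segment across the cube by $|s|\le L^{-2}$, and let $F(s)$ be the corresponding kernel. By K1, for each $x\in\Omega$ the function $s\mapsto F(s)(x)$ is holomorphic and bounded by $C$ on $|s|\le1$. Its Taylor coefficients are therefore bounded by $C$.

Let $P$ be the Taylor polynomial of $F$ of degree $n=\lceil L\rceil$. On the segment, $F-P$ and $F'-P'$ have uniform norm $O(nL^{-2n})$. By (7), their $\|\cdot\|_{(j)}$ norms are at most one.

Markov's inequality applies to polynomials with values in a normed space, as one sees by composing with linear functionals. It gives
$$\|F'(s)\|_{(j)}\le n^2L^2(2L+1)+1\le L^6.$$
Integrate along one coordinate at a time. □

**Lemma 5** (Kernel selection). *There are $\theta_1,\dots,\theta_J\in\tau\mathbb Z^{d+1}$ and $\vartheta_1,\dots,\vartheta_J\in\Theta$ such that, with $v_j=K_{\theta_j}$:*

*(a) $\|K_\theta\|_{(j-1)}\le2L$ on $\mathcal B(\vartheta_j)$, and this cube contains $\theta_j+(0,t)$ for $0\le t\le L^{-7}$;*

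*(b) $\|K_\theta\|_{(J)}\le2L$ for every $\theta\in\Theta$;*

*(c) $J\log L\le H+O_A(L^d\log L)$. In particular, $J\le L^{d+1}$.*

*Proof.* Given $v_1,\dots,v_{j-1}$, consider the continuous function
$$m(\vartheta)=\max_{\theta\in\mathcal B(\vartheta)}\|K_\theta\|_{(j-1)}.$$
If $m\le2L$ on $\Theta$, stop. This gives (b).

Otherwise, K1 and (7) give $m(\theta_\star)\le C\varepsilon$. Since $\Theta$ is connected, some $\vartheta_j\in\Theta$ has $m(\vartheta_j)=2L$. The concentric cube of half-side $L^{-2}-L^{-7}$ contains a point $\theta_j\in\tau\mathbb Z^{d+1}$ within $2L^{-7}$ of a maximizer in every coordinate. This gives (a), and Lemma 4 gives
$$\|v_j\|_{(j-1)}\ge2L-2(d+1)/L\ge L.$$

Suppose $j\le L^{d+2}$ kernels have been chosen, and let $\Gamma_j$ be their Gram matrix in $L^2(\Omega)$. The Schur complement of the leading block in $I+\eta^{-2}\Gamma_j$ is the minimum of its quadratic form over vectors $(-c,1)$. By (2), this minimum is $1+\|v_j\|_{(j-1)}^2$. By induction,
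$$\det(I+\eta^{-2}\Gamma_j)\ge L^{2j}.$$

For an upper bound, expand the kernels in the basis $P_{k,i}$ up to a finite degree. Apply $\det(I+XX^\top)=\det(I+X^\top X)$ and Hadamard's inequality, then let the degree tend to infinity:
$$\det(I+\eta^{-2}\Gamma_j)\le\prod_{k,i}\Big(1+\eta^{-2}\sum_{l\le j}\langle v_l,P_{k,i}\rangle^2\Big).$$
Since $P_{k,i}\perp\Pi_{k-1}$, K2 gives $|\langle v_l,P_{k,i}\rangle|\le L^C\rho^{-k}$. Now (6), with $\ell=L+O_A(\log L)$, yields $j\log L\le H+O_A(L^d\log L)$. This excludes $j=\lfloor L^{d+2}\rfloor$, so the process stops and (c) holds. □

### A.3 Balanced clusters

Positional notation covers an interval efficiently, but its readouts do not sum to zero. Balancing each digit separately would double the width. The next lemma balances them at lower-order cost.

**Lemma 6** (Balanced digits). *For every sufficiently large $T$ there are integers $s_1,\dots,s_m\in[0,T^2]$, with $m\le\log_QT+C\log\log T$, such that*
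$$\Big\{\sum_iq_is_i:\ q\in\mathcal Q^m,\ \sum_iq_i=0\Big\}$$
*contains an arithmetic progression of difference $2$ whose convex hull contains $[-T,T]$.*

*Proof.* Write $q_i=2n_i-(Q-1)$ with digits $n_i\in\{0,\dots,Q-1\}$. Let $k$ be the least even integer with $M:=Q^k\ge T+Q+1$.

Begin with the offsets $1,Q,\dots,Q^{k-1}$. Let $X\subset[0,M)$ consist of the integers whose base-$Q$ digits sum to $k(Q-1)/2$. These digit strings have $\sum q_i=0$. The coefficients of $(1+t+\dots+t^{Q-1})^k$ are symmetric and unimodal, so the central digit sum is the most frequent one. Thus $X$ has density at least $1/(kQ)$ in $\mathbb Z/M\mathbb Z$.

If a set $Y$ misses a fraction $u$ of this group, then $Y\cup(Y+a)$ misses a fraction $u^2$ on average over $a$. Apply this $r=\lceil\log_2(k^2Q^2)\rceil$ times. We obtain $a_1,\dots,a_r\in[0,M)$ such that
$$X'=X+\{0,a_1\}+\dots+\{0,a_r\}$$
misses a fraction at most $e^{-kQ}<1/M$ of the residues, and hence misses none. As a set of integers, $X'\subset[0,(r+1)M)$. Adding $r$ copies of $\{0,M\}$ therefore covers every integer in $[rM,(r+1)M)$.

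Each summand $\{0,a\}$ is realized by two neurons with offsets $(a,0)$ and digits $(n,Q-1-n)$, where $n\in\{0,1\}$. Their readouts sum to zero. Consequently
$$\sum q_is_i=2\sum n_is_i-(Q-1)\sum s_i$$
takes $M$ consecutive values of a progression of difference $2$. Its half-length is $M-1\ge T+Q$, and its midpoint $\sigma$ satisfies $|\sigma|\le CrM$.

Finally, add a pair with offsets $(\lfloor|\sigma|/(Q-1)\rfloor,0)$ and fixed opposite readouts of magnitude $Q-1$. A suitable choice of signs moves the midpoint into $[-Q,Q]$. We have used $k+4r+2$ neurons, with offsets at most $CrM\le T^2$. □

### A.4 The finite-alphabet theorem

**Theorem 7.** *Under K1–K3, the conclusions of Theorem 1 hold for $\psi$.*

*Proof.* **Step 1: hidden layer.** Take the kernels of Lemma 5. By (2) and Lemma 5(a),
$$v_j=\sum_{i<j}c_{ji}v_i+e_j,\qquad\sum_{i<j}c_{ji}^2\le4L^2,\qquad\|e_j\|_2\le2L\eta.\tag{8}$$
Define
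$$S_i=\Big(\sum_{j>i}c_{ji}^2\Big)^{1/2},\qquad T_i=(L+S_i)\log L.$$
Then $\sum_iS_i^2\le4L^2J$, so $L\le T_i\le L^{d+2}$.

For each $j$, apply Lemma 6 with $T=T_j$ and place neurons at $\theta_j+(0,\tau s_i)$. Call the resulting progression $Z_j$, and fix a balanced readout vector for each of its elements. All hidden parameters are multiples of $\tau$ of size $O(L)$. Since $\tau s_i\le\tau L^{2d+4}\le L^{-7}$, cluster $j$ lies in $\mathcal B(\vartheta_j)$.

**Step 2: width.** By Cauchy–Schwarz, the mean of the $S_i$ is at most $2L$. Concavity of the logarithm gives $\sum_i\log T_i\le J\log(3L\log L)$. Therefore
$$W\log Q\le J\log L+CJ\log\log L.$$
Lemma 5(c) now gives the stated width.

**Step 3: cluster remainders.** For $z\in Z_j$, let $G_j(z)$ be the left side of (3) with the chosen readouts. Because they sum to zero,
$$G_j(z)=\frac1\tau\sum_iq_i\int_0^{\tau s_i}K_{\theta_j+(0,t)}\,dt.\tag{9}$$
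Put $R_j(z)=G_j(z)-zv_j$. Lemmas 4 and 5(a) give
$$\|R_j(z)\|_{(j-1)}\le\tfrac12\tau L^6\sum_i|q_i|s_i^2\le\tau L^{4d+15}\le L^{-d-1}.$$
We can thus write
$$R_j(z)=\sum_{i<j}r_{ji}(z)v_i+e_j'(z),\qquad|r_{ji}(z)|\le L^{-d-1},\qquad\|e_j'(z)\|_2\le L^{-d-1}\eta.\tag{10}$$

**Step 4: rounding.** By K3, (7) and Lemma 5(b), there is a power of two $\Delta\in[1,L^C]$ with $\|f\|_{(J)}\le\Delta$ for all $f\in\mathcal A_\rho$. Set $\delta=\Delta/\tau$. Nothing so far depends on the target.

Given $f$, the least-squares problem (2) gives
$$f/\Delta=\sum_ja_jv_j+e_0,\qquad|a_j|\le1,\qquad\|e_0\|_2\le\eta.\tag{11}$$
For $j=J,J-1,\dots,1$, form
$$y_j=a_j+\sum_{l>j}\big(c_{lj}\chi_l-r_{lj}(z_l)\big).\tag{12}$$
If $|y_j|>T_j$, declare failure and set $\chi_j=\dots=\chi_1=0$. Otherwise, round $y_j$ randomly to a neighboring point $z_j\in Z_j$ with conditional mean $y_j$, and set $\chi_j=y_j-z_j$.

In this order, the $\chi_j$ are martingale differences bounded by $2$. By (10) and $J\le L^{d+1}$, failure at index $j$ requires
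$$\Big|\sum_{l>j}c_{lj}\chi_l\Big|>T_j-2\ge S_j\log L.$$
The coefficients $c_{lj}$ are deterministic, so Azuma's inequality bounds this probability by $2\exp(-\log^2L/8)$. A union bound shows that the procedure succeeds with probability $1-o(1)$. Fix a successful outcome. Then $g=\Delta\sum_jG_j(z_j)$ has the form (1).

**Step 5: error.** Insert $G_j(z_j)=(y_j-\chi_j)v_j+R_j(z_j)$ and use (8) and (10)–(12). The feedback terms cancel, leaving
$$\frac{g-f}\Delta=-e_0-\sum_j\chi_je_j+\sum_je_j'(z_j).$$
Hence $\|g-f\|_2\le\Delta(2+4LJ)\eta\le L^C\eta$.

By (9) and K2, we also have $g-f\in L^C\mathcal A_\rho$. So $g-f$ is within uniform distance $L^C\varepsilon^2\le L^C\eta$ of a polynomial of degree $\lceil2L/\log\rho\rceil$. Applying (4) to that polynomial gives
$$\|g-f\|_\infty\le L^C\eta=L^{C-A}\varepsilon.$$
The exponent $C$ is independent of $A$. Choose $A\ge C$. □

### A.5 Kernel verifications

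We verify K1–K3 for $\psi(u)=\tanh u$ and for $\psi(u)=\operatorname{swish}(2u)=u(1+\tanh u)$. Doubling the hidden parameters converts the latter to Swish, so this completes the proof of Theorem 1. The respective kernels are
$$K(u)=\operatorname{sech}^2u,\qquad K(u)=1+\tanh u+u\operatorname{sech}^2u.$$
Both satisfy K1, since $\cosh$ has no zeros in $|\Im\zeta|<\pi/2$ and both kernels are $O((1+|u|)e^{2u})$ for $u\le0$.

**The parameter set.** Let $\varrho=\rho(1+1/L)$. For a sufficiently large constant $C_0\ge3$, put
$$\Theta=\{(\omega,\beta):\ |\omega|,|\beta|\le C_0L,\ \ \cosh(|\omega|z+\beta)\ne0\ \text{for all }z\in\mathcal E_\varrho\}.$$
This set contains every $(0,\beta)$ with $|\beta|\le C_0L$. It is preserved by $\omega\mapsto t\omega$ for $0\le t\le1$, because $t\mathcal E_\varrho\subset\mathcal E_\varrho$. It is therefore connected and contains $\theta_\star$.

**K2 (kernel smoothness).** Comparing semi-axes shows that $\mathcal E_\varrho\supset(1+c/L)\mathcal E_\rho$. Hence $\mathcal E_\varrho$ contains a disc of radius $c/L$ about each $z\in\mathcal E_\rho$.

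Let $(\omega,\beta)\in\Theta$ and $\zeta=|\omega|z+\beta$. If $|\omega|\ge1/\rho$, then $\zeta$ is at distance at least $c/L$ from the zeros of $\cosh$. If $|\omega|<1/\rho$, the same holds because $|\Im\zeta|\le1/2$. Moving the parameters within their cube changes $\zeta$ by $O(L^{-2})$, so the separation persists.

The identity $|\cosh(a+ib)|^2=\sinh^2a+\cos^2b$ now gives $|\cosh\zeta|\ge c/L$. Since $|\zeta|\le CL$, both kernels satisfy $|K(\zeta)|\le CL^3$. Apply Bernstein's theorem to $z\mapsto K(|\omega|z+\beta)$ and substitute $z=\xi\cdot x$, where $\omega=|\omega|\xi$. This proves K2.

**K3 (stable synthesis).** Call a family of functions *reachable* if each member is within uniform distance $L^C\varepsilon^4$ of a finite sum $\sum a_iK_{\theta_i}$ with $\theta_i\in\Theta$ and $\sum|a_i|\le L^C$, for one constant $C$. Sums and integrals with total coefficient mass $L^C$ preserve reachability. It suffices to show that $\mathcal A_\rho$ is reachable.

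Let $N=\lceil4L/\log\rho\rceil$. For $1\le j\le N$, set
$$\phi_j=(j-\tfrac12)\pi/N,\qquad w_j=\varrho e^{i\phi_j},\qquad p_j=\tfrac12(w_j+w_j^{-1})\in\partial\mathcal E_\varrho.$$
Then $\Im p_j\ge c/L$. Below, $u=\xi\cdot x$ for an arbitrary unit vector $\xi$.

*Step 1: isolate one pair of poles.* For $y>0$ and $\gamma=\pi/(2y)$, the partial fraction expansion of tanh reads
$$\gamma\tanh(\gamma s)=\sum_{k\ge1\text{ odd}}\frac{2s}{s^2+k^2y^2}.$$
Differentiate in $s$, after multiplying by $s$ in the Swish case. For real $s$ this gives $\Phi(s,y)=\sum_{k\text{ odd}}D(s,ky)$, where
$$\begin{aligned}\text{tanh:}\quad&\Phi(s,y)=\gamma^2K(\gamma s),&&D(s,y)=-2\,\Re(s-iy)^{-2},\\\text{Swish:}\quad&\Phi(s,y)=\gamma\,(K(\gamma s)-1),&&D(s,y)=2y\,\Im(s-iy)^{-2}.\end{aligned}$$
For bounded $s$, both $D$ and $\Phi$ are $O(y^{-2})$. Absolute convergence justifies Möbius inversion:
$$D(s,y)=\sum_{k\ge1\text{ odd}}\mu(k)\,\Phi(s,ky).\tag{13}$$

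Take $t+iy=p_j$ and $s=u-t$. The $k$-th term uses the kernel with parameters $(\gamma\xi/k,-\gamma t/k)$, which have size $O(L)$. The corresponding zeros of $\cosh$ are $t+ikmy$ with $m$ odd. They lie outside $\mathcal E_\varrho$, so these parameters belong to $\Theta$. The constant in the Swish case is $1=K_{(0,0)}$.

Truncating (13) at $k\le\varepsilon^{-4}$ leaves an error $O(L^2\varepsilon^4)$ and coefficient mass $O(L^2)$ in both cases. Thus the functions $\Re(p_j-u)^{-2}$ are reachable for tanh, and the functions $\Im(p_j-u)^{-2}$ are reachable for Swish.

*Step 2: univariate polynomials.* Differentiating the generating function of the Chebyshev polynomials of the second kind gives
$$(p_j-u)^{-2}=2\sum_{m\ge2}U_{m-1}'(u)\,\varrho^{-m}e^{-im\phi_j},\qquad|U_{m-1}'|\le m^3\ \text{on }[-1,1].$$
For $1\le m,m'<N$,
$$\frac2N\sum_j\cos m\phi_j\cos m'\phi_j=\frac2N\sum_j\sin m\phi_j\sin m'\phi_j=\mathbf 1_{m=m'}.$$
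Average the real parts against $\cos m\phi_j$, or the imaginary parts against $-\sin m\phi_j$. The result is $\varrho^{-m}U_{m-1}'(u)+O(L^3\varepsilon^4)$. Since $(\varrho/\rho)^N\le C$, the functions $\rho^{-m}U_{m-1}'(u)$ with $2\le m<N$ are reachable.

Let $P$ be univariate, with $\deg P\le k\le N-3$ and $|P|\le1$ on $[-1,1]$. Its primitive vanishing at zero is bounded by one. The $U_m$ are orthonormal for a probability measure on $[-1,1]$, so $P=\sum_{m=2}^{k+2}a_mU_{m-1}'$ with $|a_m|\le1$. Hence the functions $\rho^{-k}P(\xi\cdot x)$ are reachable.

*Step 3: targets.* By (4) and (5), each $P\in\Pi_k$ with $k\le N-3$ and $\|P\|_\infty\le1$ is a sum of integrals of such ridge polynomials, with total mass $L^C$. So the functions $\rho^{-k}P$ are reachable.

For $f\in\mathcal A_\rho$, let $f_k$ be a best uniform approximation from $\Pi_k$, with $f_{-1}=0$. Then $\|f_k-f_{k-1}\|_\infty\le2\rho^{-k}$ and $\|f-f_{N-3}\|_\infty\le\rho^2\varepsilon^4$. Summing the differences proves K3. □

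## B LOWER BOUNDS

### B.1 Proof of Proposition 2

(a) Consider $f=\sum_{k\le L/\log\rho}\sum_ia_{k,i}P_{k,i}$ with $|a_{k,i}|\le L^{-C}\rho^{-k}$. By (4), all these functions lie in $\mathcal A_\rho$ if $C$ is large enough.

Choose each coefficient from a $3\varepsilon$-separated set with at least $\max\{1,L^{-C}\rho^{-k}/(3\varepsilon)\}$ elements. The resulting functions are $3\varepsilon$-separated in $L^2$, hence in the uniform norm, and need distinct approximants. Apply (6) with $\ell=L-C\log L-\log3$.

(b) Let $n=\lfloor(L-(d+1)\log L)/\log\rho\rfloor$. If $\dim\mathcal G<\dim\Pi_n$, then some $P\in\Pi_n$ with $\|P\|_\infty=\rho^{-n}$ is orthogonal to $\mathcal G$. This polynomial belongs to $\mathcal A_\rho$. By (4), its distance from $\mathcal G$ is at least $\|P\|_2\ge cL\varepsilon>\varepsilon$, a contradiction. Therefore $\dim\mathcal G\ge n^d/d!=(d+1-o(1))H/L$. □

### B.2 Proof of Theorem 3

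Constants here may depend on $B$. The readout mass $\delta\sum|q_m|$ is at most $L^C$, so every approximating network also has $|w_0|\le L^C$. By Bernstein's theorem, there is $\kappa>0$ such that every real function holomorphic and bounded by $2\kappa$ in $\mathcal E_\rho$ belongs to $\mathcal A_\rho$. Put $x_\ast=\rho+1$.

**Step 1: the slope is large.** Let $g$ approximate $\kappa/(x_\ast-x)\in\mathcal A_\rho$, and set $a=\pi/(4\max\{\gamma,1\})$. Since $|\tanh\zeta|\le1$ for $|\Im\zeta|\le\pi/4$, the function
$$F(z)=(x_\ast-z)g(z)-\kappa$$
is holomorphic and bounded by $L^C$ on the rectangle $|\Re z|<x_\ast+1$, $|\Im z|<a$. It satisfies $|F|\le C\varepsilon$ on $[-1,1]$ and $F(x_\ast)=-\kappa$.

Let $\varpi$ be the harmonic measure of $[-1,1]$ in the slit rectangle. Comparison with the slit disc $|z-1|<a$ gives $\varpi(1+a/2)\ge c$. Harnack's inequality along $O(1/a)$ discs of radius $a/2$ then gives $\varpi(x_\ast)\ge e^{-C/a}$. The two-constants theorem yields $L\,\varpi(x_\ast)\le C\log L$. Thus
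$$\gamma\ge c\log L.\tag{14}$$

**Step 2: local entropy.** Fix $I=[t-1/\gamma,t+1/\gamma]\subset[-1,1]$, and write $u=\gamma(x-t)$. Let $n=\lfloor L/(4\log\gamma)\rfloor$. The polynomials
$$\kappa\sum_{k=0}^na_k\Big(\frac{x-t}{2x_\ast}\Big)^k,\qquad a_k\in[-1,1]\cap\varepsilon^{1/4}\mathbb Z,$$
belong to $\mathcal A_\rho$, and there are at least $\exp(L^2/(16\log\gamma))$ of them.

A polynomial of degree $n$ bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^n$ on the unit circle, so its coefficients are at most $3^n$. Apply this in the variable $u$. By (14), $\gamma\ge6x_\ast$, so any two of our polynomials differ somewhere on $I$ by at least
$$\kappa\varepsilon^{1/4}(6x_\ast\gamma)^{-n}\ge\kappa\varepsilon^{3/4}>6\varepsilon.$$

**Step 3: distant neurons carry little of it.** Set $s=320\log\gamma\le L$. Let $W_t$ be the number of centers with $\gamma|x_m-t|<s+1$, and call the other neurons distant.

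On $I$, a distant neuron with $x_m>t$ equals
$$-1+2r-2r^2+\cdots,\qquad r=e^{2\gamma(x-x_m)}\le e^{-2s},$$
and the case $x_m<t$ is symmetric. Truncate at degree $n'=\lceil L/s\rceil$. Then $w_0$ plus the weighted sum of the distant neurons is within $\varepsilon$ of a combination of the $2n'+1$ functions $1$ and $e^{2k(\pm u-1)}$, $1\le k\le n'$. These functions are bounded by one on $I$, and the coefficients are bounded by $L^C$.

Rounding the coefficients to multiples of $\varepsilon/(2n'+1)$ costs another $\varepsilon$ and leaves at most $e^{2L(2n'+1)}\le e^{10L^2/s}$ possibilities. Hence $\mathcal A_\rho$ has a $3\varepsilon$-net on $I$ of size at most $Q^{W_t}e^{10L^2/s}$. Comparison with Step 2 gives
$$W_t\log Q\ge\frac{L^2}{32\log\gamma}.\tag{15}$$

**Step 4: sum over windows.** The interval $[-1,1]$ contains $\lfloor\gamma/(s+1)\rfloor$ disjoint open windows of half-length $(s+1)/\gamma$. By (14) and (15),
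$$W\ge c\,\frac{L^2\gamma}{\log^2\gamma}\ge c\,\frac{L^2\log L}{(\log\log L)^2}.$$
On a grid of spacing $h$ we also have $W_t\le2(s+1)/\lambda+1$. Together with (15) and $\gamma\le L^B$, this gives $\lambda\le CL^{-2}\log^2L$. □
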